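# Fisher consistency for stratifiable dataset shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which invariance assumptions on dataset shift admit a Fisher consistent estimator of the class prevalences. We work at population level with overlapping classes and consider *stratifiable* assumptions: equivalence relations that are compatible with resampling of the classes and with stratification by unshifted features. For two classes we classify them completely. A Fisher consistent estimator exists if and only if either the prevalences never change or $f_0^{a_0}f_1^{-a_1}(p_0/p_1)^b$ is invariant for some fixed $a_0,a_1>0$ and $b\ge0$. Here $f_y$ are the class-conditional densities and $p_y$ the prevalences. For any number of classes, we classify the stratifiable assumptions that treat the classes symmetrically and those that allow prior probability shift. An assumption with both properties admits a Fisher consistent estimator only if the density ratios are invariant, and then the EM-algorithm is such an estimator. On finite feature spaces, this last conclusion holds under weaker axioms if the prevalences are required to be stably determined.

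## 1 Introduction

Estimating the class prevalences in an unlabelled test set with the help of a labelled training set is called **quantification** (Forman, 2008). It rests on an **invariance assumption**, which names some aspect of the distribution that the two sets share. Prior probability shift keeps the class-conditional feature distributions fixed. Covariate shift keeps the feature-conditional class probabilities fixed (Moreno-Torres et al., 2012).

Tasche (2017) proposed to judge a quantifier by the family of shifts for which it is **Fisher consistent**, that is, exact on whole populations. He showed that the EM-algorithm (Peters and Coberly, 1976; Saerens et al., 2002) has this property beyond prior probability shift, namely whenever the ratio of the class-conditional densities is invariant. In an example where the ratio is replaced by its square root, the EM-algorithm fails.

This leaves open whether the limit lies in the algorithm or in the problem. A different quantifier might cope with a wider invariance assumption. To decide this, one has to consider all invariance assumptions and all quantifiers at once. We do so for the assumptions that satisfy three axioms (Definition 1), which we call **stratifiable types** of shift. Throughout, all class-conditional distributions have the same null sets. Our contributions are the following:

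- We show that every stratifiable type is described by an additive group (Theorem 4). No continuity or parametric form is assumed.
- For two classes, we determine all stratifiable types that admit a Fisher consistent quantifier (Theorem 6). Apart from those with constant prevalences, they are the subtypes of an explicit two-parameter family. This family contains covariate shift and invariant density ratio, and the latter lies on its boundary. We give a Fisher consistent quantifier for each member.
- For any number of classes, we solve the same problem for symmetric stratifiable types and for stratifiable types that contain prior probability shift (Theorem 7). For a type with both properties, *the EM-algorithm is Fisher consistent as soon as any quantifier is* (Corollary 8).
- On finite feature spaces, we replace stratification by a weaker axiom. Among the resulting symmetric types that contain prior probability shift, the prevalences are stably determined exactly when the density ratios are invariant (Theorem 10).

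Earlier work examines invariance assumptions one at a time; see Tasche (2023) for a survey. Invariant density ratio was analysed by Tasche (2014, 2017), and the EM-algorithm was extended to general label spaces by Tasche (2026). Factorizable joint shift (He et al., 2022) leaves binary prevalences undetermined (Tasche, 2022). Identifiability conditions are also known for sparse joint shift (Chen et al., 2022), exponential tilts (Maity et al., 2023) and novelty detection (Blanchard et al., 2010). We are not aware of an earlier classification of the kind given here.

The axiomatic method follows Shore and Johnson (1980), Čencov (1982) and Csiszár (1991); see also Trésor et al. (2026). Our stratification axiom resembles the subset independence of Shore and Johnson. Those authors characterise inference rules, divergences or metrics. We characterise relations between distributions, and it is identifiability that forces their form.

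The paper is organised as follows:

- Section 2 introduces stratifiable types and describes all of them.
- Section 3 presents the quantifiers and the classification theorems.
- Section 4 applies the results to two binormal examples, and Section 5 concludes.
- Appendix A constructs the counter-examples needed in Section 3. Appendix B proves Theorem 10.

**Notation.**

- $\{0,\dots,K-1\}$: The classes, $K\ge2$.
- $P,Q$: Training and test distributions of $(X,Y)$, with feature distributions $P_X,Q_X$.
- $p_y,q_y$: Training and test prevalences of class $y$.
- $F_y,H_y$: Training and test class-conditional feature distributions, with densities $f_y,h_y$.
- $\mathbf 1=(1,\dots,1)$. Products, exponentials and inequalities of vectors are meant coordinate by coordinate.
- A vector is **mixed** if it has a strictly positive and a strictly negative coordinate.

## 2 Types of dataset shift

### 2.1 Populations and shifts

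Feature spaces are standard Borel spaces. A **population** is a distribution of $(X,Y)$ with positive prevalences whose class-conditional feature distributions all have the same null sets. It is **non-degenerate** if these $K$ distributions are linearly independent. For $K=2$ this means $F_0\ne F_1$.

A **shift** is a pair $(P,Q)$ of populations on the same feature space with the same null sets. Its **log-changes** are the vectors $u(x)$ and $v$ with coordinates

$$u_y(x)=\log\frac{h_y(x)}{f_y(x)},\qquad v_y=\log\frac{q_y}{p_y}.$$

Since $\int e^{u_y}dF_y=1$, a coordinate $u_y$ that is almost everywhere constant must be zero.

### 2.2 Stratifiable types

**Definition 1 (Stratifiable type).** A class $\mathcal S$ of shifts is a stratifiable type if it has the following properties.

- **(S1) Invariance.** On each feature space, $\mathcal S$ is an equivalence relation.
- **(S2) Resampling.** If $(P,Q)\in\mathcal S$, and the prevalences of $P$ and $Q$ are multiplied by the same positive factors $c_y$ and renormalised, then the resulting shift is in $\mathcal S$.
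- **(S3) Stratification.** Let the feature space be a product of two spaces, and let $Z$ be either of the two components of $X$. Suppose that the class-conditional distributions of $Z$ are the same under $P$ and $Q$. Then $(P,Q)\in\mathcal S$ if and only if, for almost every $z$, the conditional distributions of the other component and $Y$ given $Z=z$ form a shift in $\mathcal S$.

The type is **symmetric** if it is preserved by permutations of the class labels.

Property (S1) holds for every assumption of the form "this aspect of the distribution does not change". By (S2), undersampling a class in both datasets does not alter the kind of shift. By (S3), a population may be analysed segment by segment if the segmenting feature has not itself shifted.

The following assumptions are stratifiable types:

| Assumption | Condition on the log-changes |
|---|---|
| Prior probability shift | $u=0$ |
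| Invariant density ratio | $u_y(x)$ does not depend on $y$ |
| Covariate shift | $u_y(x)+v_y$ does not depend on $y$ |
| Class 1 does not change | $u_1=0$ |
| Prevalences do not change | $v=0$ |

The definition does not cover assumptions tied to particular coordinates or statistics, such as sparse joint shift and parametric tilts. Nor does it cover factorizable joint shift, whose class factors must be the same in all strata.

### 2.3 Fisher consistency

A **quantifier** is any map $T$ that assigns a vector of prevalences to a training population and a test feature distribution.

**Definition 2 (Fisher consistency).** $T$ is Fisher consistent in $\mathcal S$ if $T(P,Q_X)=q$ for all $(P,Q)\in\mathcal S$ with $P$ and $Q$ non-degenerate.

Non-degeneracy is needed even under prior probability shift. We call a shift between non-degenerate populations **confusing** if $P_X=Q_X$ but $p\ne q$.

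**Lemma 3.** *A class $\mathcal S$ with property (S1) admits a Fisher consistent quantifier if and only if it contains no confusing shift.*

**Proof.** If $(P,Q)$ is confusing, no quantifier is correct for both $(P,P)$ and $(P,Q)$. Conversely, suppose there is no confusing shift. If $(P,Q)$ and $(P,Q')$ are non-degenerate members of $\mathcal S$ with $Q_X=Q'_X$, then $(Q,Q')\in\mathcal S$ and hence $q=q'$. So $T(P,Q_X)=q$ is well-defined. □

### 2.4 A description of all stratifiable types

**Theorem 4.** *For each stratifiable type $\mathcal S$ there is an additive subgroup $\Gamma$ of $\mathbb R^K\times\mathbb R^K$, containing $(0,c\mathbf 1)$ for all real $c$, such that*

$$(P,Q)\in\mathcal S\iff (u(x),v)\in\Gamma\ \text{ for almost all }x. \tag{1}$$

*If $\mathcal S$ is symmetric, $\Gamma$ can be chosen invariant under permutations of the classes. Conversely, each Borel subgroup containing all $(0,c\mathbf 1)$ defines a stratifiable type by (1).*

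**Proof.** By (S2), membership in $\mathcal S$ depends only on $F=(F_y)$, on $H=(H_y)$, and on $v$ up to multiples of $\mathbf 1$. We therefore write $(F,H,v)\in\mathcal S$ with arbitrary $v\in\mathbb R^K$. By (S1), such triples can be reversed and composed, with $v$ changing sign and adding up respectively.

Stratification as in (S3) leaves $v$ unchanged up to a multiple of $\mathbf 1$. In particular, with products taken class by class, for any $G$ we have

$$(F,H,v)\in\mathcal S\iff(F\otimes G,H\otimes G,v)\in\mathcal S\iff(G\otimes F,G\otimes H,v)\in\mathcal S. \tag{2}$$

*Step 1: unchanged prevalences.* For $\lambda\in\mathbb R^K$, let $G^\lambda_y$ be the distribution on $\{1,2\}$ with probabilities proportional to $(1,e^{\lambda_y})$. Put

$$\Lambda=\{\lambda:(G^\lambda,G^{-\lambda},0)\in\mathcal S\}.$$

Given $F$ and $H$ on $\mathcal X$, define on $\mathcal X\times\{1,2\}$

$$M_y=\tfrac12F_y\otimes\delta_1+\tfrac12H_y\otimes\delta_2,\qquad M'_y=\tfrac12H_y\otimes\delta_1+\tfrac12F_y\otimes\delta_2 .$$

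Both components have the same class-conditional distributions under $M$ and $M'$, so (S3) applies to each of them. Stratifying by the second component shows that $(M,M',0)\in\mathcal S$ if and only if $(F,H,0)\in\mathcal S$. Stratifying by the first gives the conditional distributions $G^{u(x)}$ and $G^{-u(x)}$. Hence

$$(F,H,0)\in\mathcal S\iff u(x)\in\Lambda\text{ for almost all }x. \tag{3}$$

Clearly $0\in\Lambda$ and $-\Lambda=\Lambda$. If $\lambda,\lambda'\in\Lambda$, then (2) and composition give $(G^\lambda\otimes G^{\lambda'},G^{-\lambda}\otimes G^{-\lambda'},0)\in\mathcal S$. The log-change of this shift at the point $(1,1)$ is $\lambda+\lambda'$, which therefore lies in $\Lambda$ by (3). So $\Lambda$ is a group.

*Step 2: general shifts.* Let $V$ be the set of those $v$ that occur in some triple of $\mathcal S$. Fix $(F',H',v)\in\mathcal S$, with log-change $u'$. By (2), $(F\otimes F',F\otimes H',v)\in\mathcal S$ for every $F$. Composing with this triple, we find for any $F$ and $H$ that

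$$\begin{aligned}(F,H,v)\in\mathcal S&\iff(F\otimes F',H\otimes F',v)\in\mathcal S\\&\iff(F\otimes H',H\otimes F',0)\in\mathcal S\\&\iff u(x)-u'(x')\in\Lambda\text{ for almost all }(x,x').\end{aligned}$$

Taking $(F,H)=(F',H')$ and using Fubini's theorem, we see that $u'$ lies almost everywhere in a single coset $\kappa(v)$ of $\Lambda$. Thus $(F,H,v)\in\mathcal S$ if and only if $u(x)\in\kappa(v)$ almost everywhere.

If $(F,H,v)$ and $(F',H',v')$ are in $\mathcal S$, then so is $(F\otimes F',H\otimes H',v+v')$. Together with reversal, this shows that $V$ is a group and $\kappa$ is additive. So $\Gamma=\{(u,v):v\in V,\ u\in\kappa(v)\}$ is as required. The construction respects permutations of the classes.

For the converse, note that log-changes add under composition and change sign under reversal. Resampling adds a constant to $v$. Stratification as in (S3) preserves $u$ and adds a constant to $v$, so (S3) follows from Fubini's theorem. □

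From now on, for any such group $\Gamma$ we write $\Lambda=\{\lambda:(\lambda,0)\in\Gamma\}$.

## 3 Fisher consistent quantification

### 3.1 A family of types and their quantifiers

For $a\in(0,\infty)^K$ and $b\ge0$, let $\mathcal S(a,b)$ be the stratifiable type defined by the condition

$$a_yu_y(x)+b\,v_y\ \text{ does not depend on }y. \tag{4}$$

Multiplying $a$ and $b$ by the same positive constant gives the same type. For two classes, (4) says that

$$\frac{h_0(x)^{a_0}}{h_1(x)^{a_1}}\Big(\frac{q_0}{q_1}\Big)^b=\frac{f_0(x)^{a_0}}{f_1(x)^{a_1}}\Big(\frac{p_0}{p_1}\Big)^b. \tag{5}$$

Invariant density ratio is $\mathcal S(\mathbf 1,0)$ and covariate shift is $\mathcal S(\mathbf 1,1)$.

**The quantifier.** Let $h$ be the test feature density. For a candidate vector $q$ of positive prevalences, put $v=\log(q/p)$. Let $\varphi_q(x)$ be the unique real solution $\varphi$ of

$$\sum_y q_yf_y(x)\,e^{(\varphi-bv_y)/a_y}=h(x).$$

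Then consider the equations

$$m_y(q):=\int e^{(\varphi_q-bv_y)/a_y}\,dF_y=1,\qquad y=0,\dots,K-1. \tag{6}$$

Their solutions correspond exactly to the populations $Q$ with feature density $h$ and $(P,Q)\in\mathcal S(a,b)$. We define $T_{a,b}(P,Q_X)$ as the solution of (6) if there is exactly one, and arbitrarily otherwise.

For $a=\mathbf 1$, with $\eta_y(x)=P[Y=y\mid X=x]$, the equations become

$$q_y=E_Q\left[\frac{\eta_y(X)\,(q_y/p_y)^{1-b}}{\sum_j\eta_j(X)\,(q_j/p_j)^{1-b}}\right]. \tag{7}$$

For $b=0$ these are the likelihood equations. As in Tasche (2017), we identify the EM-algorithm with their solution $T_{\mathbf 1,0}$. For $b=1$ we obtain the probability average of Bella et al. (2010). Exponents on prior corrections also appear as tuning parameters in classification (Menon et al., 2021).

**Proposition 5.** *Let $a>0$ and $b\ge0$.*

*(i) $T_{a,b}$ is Fisher consistent in $\mathcal S(a,b)$.*

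*(ii) If $K=2$ and $b>0$, then every feature distribution with the same null sets as $P_X$ belongs to exactly one $Q$ with $(P,Q)\in\mathcal S(a,b)$.*

**Proof.** (i) Let $(Q,Q')\in\mathcal S(a,b)$ with $Q_X=Q'_X$, and let $\varphi(x)$ be the common value in (4) for this shift. With $D$ denoting Kullback–Leibler divergence,

$$E_Q[\varphi]=\sum_yq_y\big(bv_y-a_yD(H_y\|H'_y)\big),\qquad E_{Q'}[\varphi]=\sum_yq'_y\big(bv_y+a_yD(H'_y\|H_y)\big).$$

The first expectation is well-defined and less than $+\infty$, and the second is greater than $-\infty$. They are equal, hence finite. Subtracting gives

$$\sum_ya_y\big(q_yD(H_y\|H'_y)+q'_yD(H'_y\|H_y)\big)+b\sum_y(q'_y-q_y)\log\frac{q'_y}{q_y}=0 .$$

All terms are non-negative, so $H=H'$. If $b>0$, the identity also gives $q=q'$. If $b=0$ and $Q$ is non-degenerate, then $q=q'$ follows from $\sum_y(q_y-q'_y)H_y=0$. The true prevalences are therefore the only solution of (6).

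(ii) Uniqueness was just shown. For existence, put $u_y=(\varphi_q-bv_y)/a_y$. The functions $m_y$ are continuous by dominated convergence, and $q_0m_0+q_1m_1=1$.

Suppose that $m_0\ge1$, and hence $m_1\le1$, along a sequence with $q_0\to1$. The functions $q_0f_0e^{u_0}$ are bounded by $h$ and their integrals tend to 1, so they converge to $h$ in $L^1$. Along a subsequence, $u_0$ then has a finite limit almost everywhere. Consequently $a_1u_1=a_0u_0+b(v_0-v_1)\to\infty$, and Fatou's lemma gives $m_1\to\infty$. This is a contradiction.

Hence $m_0<1$ for $q_0$ near 1. In the same way $m_1<1$, and so $m_0>1$, for $q_0$ near 0. The intermediate value theorem yields a solution of (6). □

The case $K=2$, $a=\mathbf 1$, $b=0$ of (i) is the result of Tasche (2014, 2017). By (ii), unlabelled test data cannot discriminate between the binary types with $b>0$.

### 3.2 Two classes

**Theorem 6.** *Let $K=2$. A stratifiable type $\mathcal S$ admits a Fisher consistent quantifier if and only if*

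- *no shift in $\mathcal S$ changes the prevalences, or*
- *there are $a_0,a_1>0$ and $b\ge0$ such that all shifts in $\mathcal S$ satisfy (5).*

**Proof.** In the first case $T(P,Q_X)=p$ is Fisher consistent, and in the second case $T_{a,b}$ is.

For necessity, assume that $\mathcal S$ contains no confusing shift but some shift that changes the prevalences. Let $\Gamma$ be as in Theorem 4 and write $t=v_0-v_1$. After reversing that shift if necessary, we may assume that it has $t>0$.

By Lemma 13(i) in Appendix A, $\Lambda$ contains no mixed vector. If $\Lambda=\{0\}$, every shift in $\mathcal S$ has constant $u$, so $u=0$ and $\mathcal S\subset\mathcal S(\mathbf 1,0)$. Otherwise Lemma 11 gives $\Lambda\subset\mathbb Rs$ for some non-zero $s\in\Lambda$ with $s\ge0$.

If $s_1=0$, then $u_1$ is constant, and thus zero, for every shift in $\mathcal S$. Lemma 13(ii) then produces a confusing shift. The case $s_0=0$ is the same with the classes interchanged. Hence $s>0$, and we put $a_y=1/s_y$.

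Two elements of $\Gamma$ with the same $t$ differ by $(\lambda,c\mathbf 1)$ with $\lambda\in\mathbb Rs$. Therefore

$$\psi(t)=a_0u_0-a_1u_1,\qquad(u,v)\in\Gamma,$$

defines an additive function on a subgroup of $\mathbb R$. By Lemma 13(iii), $\psi(t)\le0$ for $t>0$, so $\psi$ is non-increasing. A monotone additive function on a subgroup of $\mathbb R$ is linear, as one sees by comparing integer multiples of two positive arguments. So $\psi(t)=-bt$ with $b\ge0$, which is (5). □

For $a=\mathbf 1$, the theorem concerns the exponent $1-b$ in (7). The assumed class probabilities may react to the new prevalences as strongly as under prior probability shift, but no more strongly. In this sense invariant density ratio lies on the boundary of what can be quantified.

### 3.3 Any number of classes

**Theorem 7.** *Let $K\ge2$ and let $\mathcal S$ be a stratifiable type.*

*(a) Suppose that $\mathcal S$ contains all prior probability shifts. Then it admits a Fisher consistent quantifier if and only if $\mathcal S\subset\mathcal S(a,0)$ for some $a>0$.*

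*(b) Suppose that $\mathcal S$ is symmetric and that some shift in $\mathcal S$ changes the prevalences. Then it admits a Fisher consistent quantifier if and only if $\mathcal S\subset\mathcal S(\mathbf 1,b)$ for some $b\ge0$.*

**Proof.** Sufficiency is Proposition 5. For necessity, assume that $\mathcal S$ contains no confusing shift.

(a) Here $\Gamma=\Lambda\times\mathbb R^K$. By Lemma 14, every non-zero element of $\Lambda$ is strictly positive or strictly negative in all coordinates. By Lemma 11, $\Lambda\subset\mathbb Rs$ for some $s>0$. Take $a_y=1/s_y$.

(b) Let $\Gamma_2$ be the group of all $((u_0,u_1),(v_0,v_1))$ such that

$$\big((u_0,u_1,\dots,u_1),(v_0,v_1,\dots,v_1)\big)\in\Gamma .$$

By Lemma 15, $\Gamma_2$ permits no confusing shift on a finite feature space. Consider the group

$$\Delta=\{(v_0-v_1,\;u_0-u_1):(u,v)\in\Gamma\}.$$

By symmetry, $\Delta$ contains $(v_i-v_j,u_i-u_j)$ for all classes $i,j$ and all $(u,v)\in\Gamma$. In particular, it contains an element with positive first coordinate.

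Let $(t,k)\in\Delta$ come from $(u,v)\in\Gamma$, and let $e_y$ denote the unit vectors. Subtracting from $(u,v)$ its image under the transposition of the classes 0 and 1 gives $(k(e_0-e_1),t(e_0-e_1))\in\Gamma$. The same holds with $e_j$ in place of $e_1$. Summing over $j\ge1$, we obtain

$$\big(k\,(K-1,-1),\ t\,(K-1,-1)\big)\in\Gamma_2 . \tag{8}$$

By (8) and Lemma 13(i), $t=0$ implies $k=0$. Hence $\Delta$ is the graph of an additive function $\psi$, and $\Lambda\subset\mathbb R\mathbf 1$.

If $\Lambda=\{0\}$, all shifts in $\mathcal S$ have $u=0$ and we may take $b=0$. Otherwise $\Lambda$ contains a positive multiple of $\mathbf 1$. Then (8) and Lemma 13(iii) give $\psi(t)\le0$ for $t>0$, so $\psi(t)=-bt$ with $b\ge0$. This means $u_i+bv_i=u_j+bv_j$ on $\Gamma$. □

A type $\mathcal S(\mathbf 1,b)$ contains prior probability shift only if $b=0$. This gives the converse of Tasche's result on the EM-algorithm.

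**Corollary 8.** *For a symmetric stratifiable type that contains all prior probability shifts, the following are equivalent:*

1. *Some quantifier is Fisher consistent in it.*
2. *All its shifts leave the density ratios invariant.*
3. *The EM-algorithm is Fisher consistent in it.*

### 3.4 Dropping the stratification axiom

Axiom (S3) allows one to pass from a population to its strata. It therefore excludes global invariants such as the ROC curve or the Bhattacharyya coefficient $\int\sqrt{f_0f_1}$. The next definition admits them. It asks only that a shift keeps its type when it hits one segment of a larger population.

**Definition 9 (Embeddable type).** An embeddable type is a class $\mathcal S$ of shifts on finite feature spaces that satisfies (S1) and contains all prior probability shifts. Membership then depends only on $F$ and $H$, and we write $F\sim H$. We further require:

- **(E1)** The relation $\sim$ is preserved by one-to-one relabelling of the feature values.
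- **(E2)** If $F\sim H$, if $G$ lives on a disjoint feature space, and if $\alpha\in(0,1)^K$, then $(\alpha_yF_y+(1-\alpha_y)G_y)_y\sim(\alpha_yH_y+(1-\alpha_y)G_y)_y$.

By Theorem 4, every stratifiable type containing prior probability shift restricts to an embeddable type.

**Stability.** Call a population *$\sigma$-separated* if $\|\sum_yc_yF_y\|_1\ge\sigma\|c\|_1$ for all $c\in\mathbb R^K$. Call $\mathcal S$ **stable** if for all $\sigma,\varepsilon>0$ there is a $\delta>0$ with the following property: every shift in $\mathcal S$ between $\sigma$-separated populations with $\|P_X-Q_X\|_1\le\delta$ has $\|p-q\|_1\le\varepsilon$.

Samples of size $n$ from $P_X$ and $Q_X$ have distributions within $L^1$-distance $n\delta$ of each other. So stability is necessary for an estimator to be uniformly consistent over $\sigma$-separated populations for each $\sigma$, even when $P$ is known.

**Theorem 10.** *Let $K\ge2$ and let $\mathcal S$ be an embeddable type.*

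*(a) Suppose that for each class $y$ some shift in $\mathcal S$ has $H_y\neq F_y$. Then $\mathcal S$ is stable if and only if $\mathcal S\subset\mathcal S(a,0)$ for some $a>0$.*

*(b) Suppose that $\mathcal S$ is symmetric. Then it is stable if and only if all its shifts leave the density ratios invariant.*

The proof is given in Appendix B.

## 4 Examples

Theorem 6 provides a check for an individual binary shift with $t=v_0-v_1\ne0$. The shift belongs to a stratifiable type with a Fisher consistent quantifier if and only if

$$a_0u_0(x)-a_1u_1(x)=-bt \tag{9}$$

for some $a_0,a_1>0$ and $b\ge0$. In other words, the points $(u_0(x),u_1(x))$ must lie on a straight line of positive slope, and the intercept must have the right sign.

### 4.1 Training set: binormal; test set: square root of the density ratio

In Section 4.4 of Tasche (2017), $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(2,1)$, so the density ratio is $R(x)=e^{2-2x}$. The test densities are

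$$h_1=\frac{h^*}{1+q^*(\sqrt R-1)},\qquad h_0=\sqrt R\,h_1,$$

where $h^*$ is a normal density with standard deviation $1.4$ and $q^*\in(0,1)$.

Here $u_0-u_1=x-1$, while $u_1(x)/x^2\to\frac12(1-1.4^{-2})\ne0$ as $|x|\to\infty$. Hence $a_0u_0-a_1u_1=(a_0-a_1)u_1+a_0(x-1)$ is never constant.

So if the prevalences change, no quantifier is Fisher consistent in any stratifiable type containing this shift. The failure observed in that example is not particular to the EM-algorithm.

### 4.2 Training set: binormal; test set: binormal with moved means

Let $F_y=\mathcal N(\mu_y,1)$ and $H_y=\mathcal N(\mu_y+d_y,1)$, with $d\ne0$ and $t\neq0$. Then $u_y(x)=d_y(x-\bar\mu_y)$, where $\bar\mu_y=\mu_y+d_y/2$. Condition (9) can be met if and only if

$$d_0d_1>0\qquad\text{and}\qquad d_0\,(\bar\mu_0-\bar\mu_1)\,t\ge0 .$$

Thus the two means must move in the same direction, and the prevalence must not move away from the class whose midpoint $\bar\mu_y$ lies further in that direction. For a common translation $d_0=d_1$ of this kind, the shift is of type $\mathcal S(\mathbf 1,b)$ with $b=d_0(\mu_0-\mu_1)/t$. If the means move towards each other, the shift lies in no stratifiable type that admits a Fisher consistent quantifier.

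## 5 Conclusions

We have determined which stratifiable invariance assumptions permit Fisher consistent quantification of two overlapping classes. If the prevalences can change, the assumption must preserve an expression of the form (5). Among symmetric stratifiable extensions of prior probability shift, with any number of classes, invariant density ratio is the largest that can be quantified. To go further than the EM-algorithm, one has to treat the classes differently or give up one of the axioms, for instance by using knowledge about particular features.

The classification has limits. For three or more classes, we have not classified the types that are neither symmetric nor contain prior probability shift. Theorem 10 is proved for finite feature spaces only. We have not studied the finite-sample behaviour of the quantifiers $T_{a,b}$.

## Appendix A Construction of confusing shifts

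In this appendix, $\Gamma$ is any subgroup of $\mathbb R^K\times\mathbb R^K$ that contains all $(0,c\mathbf 1)$. We say that $\Gamma$ *permits* a shift on a finite feature space if $(u(x),v)\in\Gamma$ for all $x$.

**Lemma 11.** *A subgroup of $\mathbb R^K$ without mixed vectors is contained in $\mathbb Rs$ for some $s\ge0$.*

**Proof.** Two linearly independent elements remain independent after projection on a suitable pair of coordinates. The integer combinations of the projections form a lattice in the plane, which meets the open quadrant with signs $(+,-)$. So the group lies on a line. If the group is not $\{0\}$, this line is spanned by a vector that is not mixed. □

**Lemma 12.** *Let $v\in\mathbb R^K$ be non-constant. For $x$ in a finite set, let $g(x)\in(0,\infty)^K$ and $(u(x),v)\in\Gamma$, and put $\omega(x)=u(x)+v$. Suppose that*

- **(A1)** $\sum_yg_y(x)\,(e^{\omega_y(x)}-1)=0$ *for all $x$,*
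- **(A2)** $\sum_xg_y(x)\,(e^{u_y(x)}-1)=0$ *for all $y$,*
- **(A3)** *the vectors $g(x)$ span $\mathbb R^K$, and so do the vectors $g(x)e^{u(x)}$.*

*Then $P\propto g$ and $Q\propto ge^\omega$ form a confusing shift permitted by $\Gamma$. Every confusing shift permitted by $\Gamma$ has this form.*

**Proof.** By (A1), the two normalising constants agree and $P_X=Q_X$. By (A2), $h_y=f_ye^{u_y}$ and $q_y=p_ye^{v_y}$, so $q\neq p$. Condition (A3) is non-degeneracy. For the last statement, take $g_y(x)=P[X=x,Y=y]$. □

**Lemma 13.** *Let $K=2$ and let $(u,v)\in\Gamma$ with $t=v_0-v_1>0$. Then $\Gamma$ permits a confusing shift in each of the following cases:*

*(i) $\Lambda$ contains a mixed vector.*

*(ii) $\Lambda$ contains $(s_0,0)$ with $s_0>0$, and $u_1=0$.*

*(iii) $\Lambda$ contains some $s>0$, and $u_0/s_0>u_1/s_1$.*

**Proof.** (i) Choose $\lambda\in\Lambda$ with $\lambda_0>0>\lambda_1$ and put $u^\pm=u\pm n\lambda$. For large $n$, the formulae

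$$F_y(+)=\frac{1-e^{u^-_y}}{e^{u^+_y}-e^{u^-_y}},\qquad H_y(\pm)=F_y(\pm)\,e^{u_y^\pm}$$

define positive probability distributions on $\{+,-\}$. As $n\to\infty$, $F_0(+)$ and $H_1(+)$ tend to 0, while $F_1(+)$ and $H_0(+)$ tend to 1.

Fix a large $n$, so that the populations are non-degenerate, and let $q_0/q_1=e^tp_0/p_1$. The difference $Q_X(+)-P_X(+)$ is negative for $p_0$ near 0 and positive for $p_0$ near 1. It therefore vanishes for some $p_0$, which gives a confusing shift.

In the other two cases we choose points $i$ with $\omega_0(i)>0>\omega_1(i)$, and put

$$g(i)=r_i\,\big(1-e^{\omega_1(i)},\ e^{\omega_0(i)}-1\big),\qquad r_i>0 .$$

This ensures (A1). Along our points, $\omega_0$ will increase strictly and $\omega_1$ will not decrease. The training and test odds of class 0 are

$$\frac{1-e^{\omega_1}}{e^{\omega_0}-1}\qquad\text{and}\qquad\frac{e^{-\omega_1}-1}{1-e^{-\omega_0}},$$

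so both decrease strictly, which gives (A3). It remains to choose the points and the weights $r_i$ so that (A2) holds.

(ii) After replacing $(u,v)$ by an integer multiple, we may assume $t>s_0+1$. Adding a constant to $v$, we may assume $v=(t-1,-1)$. Choose $u(1),u(2)\in u+\mathbb Z(s_0,0)$ with $-s_0\le u_0(1)<0<u_0(2)\le s_0$. Then $\omega_0>0>\omega_1$ at both points. Condition (A2) is trivial for $y=1$. For $y=0$ its two terms have opposite signs, so it holds for suitable $r_1,r_2>0$.

(iii) Put $k=u_0/s_0-u_1/s_1$. After passing to an integer multiple of $(u,v)$, we may assume $k>1$ and $t>s_0+s_1$. The elements of $u+\mathbb Zs$ are the vectors $(s_0(\varphi+k),s_1\varphi)$, with $\varphi$ running through a coset of $\mathbb Z$. Let $u(1),u(2),u(3)$ correspond to values

$$\varphi_1\in[-k-1,-k),\qquad\varphi_2\in(-k,0),\qquad\varphi_3\in(0,1].$$

Take $v=(t+c,c)$ with $c=-s_1\varphi_3-\varepsilon$. For small $\varepsilon>0$ we have

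$$\omega_1(i)=s_1(\varphi_i-\varphi_3)-\varepsilon<0,\qquad\omega_0(i)\ge t-s_0-s_1-\varepsilon>0.$$

Condition (A2) reads $\sum_ir_iw(i)=0$, where

$$w(i)=\Big((1-e^{\omega_1(i)})(e^{u_0(i)}-1),\ (e^{\omega_0(i)}-1)(e^{u_1(i)}-1)\Big).$$

At $\varepsilon=0$, the vectors $w(1),w(2),w(3)$ have the sign patterns $(-,-)$, $(+,-)$ and $(0,+)$. Hence $w(1)$ and $w(2)$ are linearly independent, and $-w(3)$ is a combination of them with strictly positive coefficients. By continuity, this remains true for small $\varepsilon>0$. □

**Lemma 14.** *Let $\Gamma=\Lambda\times\mathbb R^K$. Suppose that $\Lambda$ contains a non-zero vector $\lambda$ that is mixed or has a zero coordinate. Then $\Gamma$ permits a confusing shift.*

**Proof.** We use two points, with $u=\lambda$ and $u=-\lambda$ and with vectors $g$ and $g'$ respectively. In both cases below, $v$ will be mixed. The hyperplane $L=\{z:\langle z,e^v-\mathbf 1\rangle=0\}$ then has a basis of strictly positive vectors. We add $K-1$ further points with $u=0$ that carry these vectors. They satisfy (A1) and contribute nothing to (A2). For (A3) it suffices that one of $g,g'$ and one of $ge^\lambda,g'e^{-\lambda}$ lie outside $L$.

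*Case 1: $\lambda$ is mixed.* Put $v=\lambda$. Choose $g>0$ with $\langle g,e^{2\lambda}-\mathbf 1\rangle=0$, and let $g'=ge^\lambda$. Then (A1) and (A2) hold. The identity $e^{2\lambda}-\mathbf 1=2(e^\lambda-\mathbf 1)+(e^\lambda-\mathbf 1)^2$ gives $\langle g,e^\lambda-\mathbf 1\rangle<0$. So $g=g'e^{-\lambda}\notin L$.

*Case 2: $\lambda$ is not mixed.* We may assume $\lambda\ge0$. Let $J$ be the set of its zero coordinates. Put $v_y=-1$ on $J$. Outside $J$, put $v_y=\lambda_y+1$, $g_y=1$ and $g'_y=e^{\lambda_y}$. This gives (A2).

At both points, $\omega$ is negative on $J$ and positive outside $J$. So positive coordinates of $g$ and $g'$ on $J$ can be chosen to satisfy (A1). Finally,

$$\langle g,e^v-\mathbf 1\rangle<\langle g,e^{v+\lambda}-\mathbf 1\rangle=0,\qquad\langle ge^\lambda,e^v-\mathbf 1\rangle=-\langle g,e^\lambda-\mathbf 1\rangle<0 .$$

Hence neither $g$ nor $ge^\lambda$ lies in $L$. □

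**Lemma 15.** *Let $\Gamma_2$ be derived from $\Gamma$ as in the proof of Theorem 7(b). If $\Gamma_2$ permits a confusing shift, then so does $\Gamma$.*

**Proof.** Write the binary shift as in Lemma 12. Let $\pi^1,\dots,\pi^{K-1}$ be linearly independent, strictly positive probability vectors on the classes $1,\dots,K-1$. Replace each point $x$ by $K-1$ points $(x,j)$, and put

$$g(x,j)=\big(g_0(x),\ g_1(x)\pi^j\big),\qquad u(x,j)=\big(u_0(x),u_1(x),\dots,u_1(x)\big).$$

Extend $v$ in the same way as $u$. Conditions (A1) and (A2) are inherited. For fixed $j$, the vectors $g(x,j)$ span the same plane as $(1,0)$ and $(0,\pi^j)$, and so do the vectors $g(x,j)e^{u(x,j)}$. This gives (A3). □

## Appendix B Proof of Theorem 10

**Sufficiency.** Let $(P,Q)\in\mathcal S(a,0)$ with $Q$ $\sigma$-separated. Put $\delta=\|P_X-Q_X\|_1$, $A=\max_ya_y$ and $\rho=A/\min_ya_y$. We show that

$$\|p-q\|_1\le\frac{\delta+4\rho\sqrt\delta}{\sigma}. \tag{10}$$

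The function $z=\exp(a_yu_y/A)$ does not depend on $y$. Since $a_y/A\le1$, Jensen's inequality gives $\int z\,dF_y\le1$ and $\int z^{-1}dH_y\le1$. The function $\chi=2(z-1)/(z+1)$ satisfies

$$|\chi|\le2,\qquad\chi=z-1-\frac{(z-1)^2}{z+1},\qquad\chi\ge1-z^{-1}.$$

It follows that

$$E_P\left[\frac{(z-1)^2}{z+1}\right]\le E_Q[\chi]-E_P[\chi]\le2\delta .$$

As $(1-z)_+^2\le2(z-1)^2/(z+1)$, we obtain $E_P[(1-z)_+]\le2\sqrt\delta$. Moreover,

$$\|F_y-H_y\|_1=2\int(1-z^{A/a_y})_+\,dF_y\le2\rho\int(1-z)_+\,dF_y .$$

Hence $\sum_yp_y\|F_y-H_y\|_1\le4\rho\sqrt\delta$. Inequality (10) now follows from

$$\sum_y(q_y-p_y)H_y=Q_X-P_X+\sum_yp_y(F_y-H_y).$$

**Necessity.** Let $\Lambda_0$ be the group generated by all vectors $u(x)$ of all shifts in $\mathcal S$. We show that $\mathcal S$ is not stable if $\Lambda_0$ contains a mixed vector $\lambda$. The idea is to carry out the shift of Lemma 14, Case 1, in many small steps, reusing one auxiliary segment of negligible mass.

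*Step 1: permutations.* A *configuration* $E$ assigns a vector in $(0,\infty)^K$ to each point of a finite set. Normalising class by class turns it into a family of class-conditional distributions, so the relation $\sim$ applies to configurations.

By (S1) and (E1), the permutations $\pi$ of the points with $\pi E\sim E$ form a group $\Sigma(E)$. If $E'\sim E$ and $\pi E'=E'$, then $\pi E\sim\pi E'=E'\sim E$. So $\Sigma(E)$ contains the transposition of any two points that carry equal vectors in some configuration equivalent to $E$.

*Step 2: the auxiliary segment.* Since shifts can be reversed, we can write

$$\lambda=u^{(1)}(x_1)+\dots+u^{(r)}(x_r),$$

where $u^{(i)}$ belongs to a shift $F^{(i)}\sim H^{(i)}$. For $g>0$, put $g^{(0)}=g$ and $g^{(i)}=g^{(i-1)}\exp u^{(i)}(x_i)$, so that $g^{(r)}=ge^\lambda$.

Let $C(g)$ consist of $r$ disjoint blocks. Block $i$ is $F^{(i)}$, multiplied class by class so that its point $x_i$ carries $g^{(i-1)}$. Note that $C(g/N)=C(g)/N$.

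Suppose that $E$ contains $C(g)$ and two further points $x$ and $x'$ carrying $g$ and $ge^\lambda$. By (E2), applying the $i$-th shift to block $i$ alone gives an equivalent configuration, in which $x_i$ carries $g^{(i)}$. By Step 1, $\Sigma(E)$ therefore contains the transpositions

$$(x\ x_1),\ (x_1\ x_2),\ \dots,\ (x_r\ x').$$

Consequently it contains $(x\ x')$.

*Step 3: nearly confusing shifts.* Take $g$, $g'=ge^\lambda$ and the $K-1$ basis vectors of $L$ from Case 1 of Lemma 14. Let $E_N$ consist of $N$ points carrying $g/N$, $N$ points carrying $g'/N$, the $K-1$ basis points, and one copy of $C(g/N)$.

Let $\pi$ exchange the first $N$ points with the second $N$ points. By Step 2, $\pi E_N\sim E_N$. Since $\mathcal S$ contains all prior probability shifts, the populations

$$P_N\propto E_N,\qquad Q_N\propto e^\lambda\,\pi E_N$$

form a shift in $\mathcal S$.

The segment $C(g/N)$ has mass $O(1/N)$. Without it, $(P_N,Q_N)$ is the confusing shift of Lemma 14, with two of its points each divided into $N$ equal parts. Hence the feature distributions of $P_N$ and $Q_N$ are at distance $O(1/N)$, while their prevalences converge to different limits. For large $N$, both populations are $\sigma$-separated with a fixed $\sigma>0$. So $\mathcal S$ is not stable.

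*Step 4: conclusion.* If $\mathcal S$ is stable, Lemma 11 now gives $\Lambda_0\subset\mathbb Rs$ with $s\ge0$. In case (a), no coordinate of $s$ can vanish, so $\mathcal S\subset\mathcal S(a,0)$ with $a_y=1/s_y$. In case (b), $\Lambda_0$ is invariant under permutations of the classes. Hence either $\Lambda_0=\{0\}$ or $s$ is a multiple of $\mathbf 1$, and in both cases $\mathcal S\subset\mathcal S(\mathbf 1,0)$. □
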